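# A Guided Thresholding Algorithm and the Number of Well-Conditioned Modes Needed for Low-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times\cdots\times n$ tensor of order $d$ and multilinear rank $(r,\dots,r)$ when some of its unfoldings are ill conditioned. Let $\lambda_{(1)}\le\dots\le\lambda_{(d)}$ be the least nonzero singular values of the $d$ unfoldings. Known local guarantees at near-optimal sample size depend on $\lambda_{(1)}$. The guarantee for single-mode quasi Riemannian gradient descent depends on one mode only, but uses order $n^{d-1}$ measurements. We determine the trade-off between these extremes. Under the tensor restricted isometry property, spurious critical points are absent up to distance $\lambda_{(1)}$, spurious local minima are absent up to distance $\lambda_{(2)}$, and a simple thresholding algorithm converges from up to distance $\lambda_{(3)}$. More generally, for $r^{d-1}\le n$, tolerating $s\ge2$ ill-conditioned modes costs $O(r\sqrt{n^sr^{d-s}})$ Gaussian measurements. For noisy recovery without a warm start, a staircase of conditions on the $\lambda_{(t)}$ replaces the usual condition on $\lambda_{(1)}$. At order three and fixed rank, one strong mode suffices for the optimal rate. Explicit examples and lower bounds for low-degree polynomial estimators show that these results are sharp.

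**Key words.** low-rank tensor recovery, iterative hard thresholding, ill-conditioning, spurious local minima, low-degree polynomials

## 1. Introduction

Multiway data in imaging, signal processing and statistics are often observed through far fewer linear measurements than they have entries. Given a linear operator $\mathcal A$ and data $y=\mathcal A(T)+\xi\in\mathbb R^m$, the task is to reconstruct a tensor $T\in\mathbb R^{n\times\cdots\times n}$ of order $d\ge3$. If $T$ belongs to the set $\mathbb M_{\mathbf r}$ of tensors of multilinear rank at most $\mathbf r=(r_1,\dots,r_d)$, the natural formulation is

$$\min_{X\in\mathbb M_{\mathbf r}}\ f(X)=\tfrac12\|\mathcal A(X)-y\|^2. \tag{1.1}$$

A matrix has one least nonzero singular value. A tensor has $d$ of them, $\lambda_1,\dots,\lambda_d$, one for each unfolding, and their ratios can be arbitrarily large. We write $\lambda_{(1)}\le\dots\le\lambda_{(d)}$ for the sorted list.

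Convex relaxations of (1.1) do not depend on these numbers, but their sample size is far above the number of parameters [14]. Among non-convex methods, iterative hard thresholding [2] and its sequential version SeMPIHT [3] truncate each gradient step. The global guarantee in [3] uses order $rn^{d-1}$ measurements. Riemannian gradient descent (RGD) [6, 7] and factored gradient methods [8, 9] converge locally with a number of measurements linear in $n$. Their radius of convergence, however, is a fraction of $\lambda_{(1)}$. The signal-to-noise conditions in [7, 8, 10] are also conditions on $\lambda_{(1)}$.

The single-mode quasi Riemannian gradient descent (SM-QRGD) of Zhang, Zhu and Zhang [1] is an exception. Its guarantee involves the conditioning of one mode only, and an experiment in [1] finds it insensitive to the conditioning of another mode. In exchange, it assumes an isometry property that takes order $rn^{d-1}$ measurements. This suggests a question: *how many modes must be well conditioned, and what does each ill-conditioned mode cost?*

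In this work we answer the question with an algorithm that keeps rough, fixed subspaces in the well-conditioned modes. For fixed rank, the results are as follows.

- **With $O(n)$ measurements.** Excluding spurious critical points takes $d$ good modes, excluding spurious local minima takes $d-1$, and efficient local recovery takes $d-2$. The corresponding radii are $\lambda_{(1)}$, $\lambda_{(2)}$ and $\lambda_{(3)}$, each with sharp constant one. The first is the known scale and is included for comparison.
- **With $O(n^{s/2})$ measurements**, $2\le s<d$, the radius of efficient recovery is $\lambda_{(s+1)}$. A local guarantee depending on one mode therefore costs $n^{(d-1)/2}$ measurements, the square root of the cost in [1].
- **Without a warm start**, with $m\gtrsim n^{d/2}$ and noise level $\sigma$, the optimal squared error $\sigma^2n/m$ is attained whenever $\lambda_{(t)}^2\gtrsim\sigma^2n^{t/2}/m$ for $t=3,\dots,d$. Earlier results impose the strongest of these thresholds on the weakest mode.

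The algorithmic statements are sharp for polynomial estimators, up to a power of their degree. This is a standard form of evidence for computational hardness [18, 19]. It is not a lower bound for all polynomial-time algorithms.

The closest earlier work concerns side information. Li and Ng [12] complete an order-three tensor from nearly linearly many entries, using an estimated subspace to compress one mode. Our algorithm uses the same compression. Their guarantee depends on $\lambda_{(1)}$ and keeps an error proportional to the error of the subspace. Yu and Xi [13] use weak side information in every mode, mainly for orthogonal CP models. Luo, Raskutti, Yuan and Zhang [11] show that one sweep of orthogonal iteration is rate optimal when all modes are well initialized and $\lambda_{(1)}$ is large. Luo and Zhang [7] prove the low-degree detection threshold $n^{d/2}$ for rank-one tensor regression.

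**Organization.** Section 2 fixes notation and recalls related algorithms. Section 3 presents the algorithms and their guarantees, and Section 4 gives the lower bounds. Section 5 concludes. The proofs of the main results are in Section 6.

## 2. Preliminary

### 2.1. Notations and Tensor Operations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The constants $C,c>0$ depend only on $d$ and may change from line to line. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small.

- *Matricization.* $\mathcal M_j(Z)$ is the mode-$j$ unfolding. The set $\mathbb M_{\mathbf k}$ consists of the tensors with $\operatorname{rank}\mathcal M_j(Z)\le k_j$ for all $j$. An entry $k_j\ge n$ imposes no constraint.
- *Mode products.* For an $n\times n$ matrix $P_j$ attached to mode $j$, we abbreviate $Z\times_jP_j$ to $P_jZ$. Matrices attached to different modes commute and do not increase multilinear rank. All projectors are orthogonal.
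- *Restricted norm.* $\|Z\|_{\mathbf k}=\sup\{\langle Z,Y\rangle:Y\in\mathbb M_{\mathbf k},\ \|Y\|\le1\}$.
- *The target.* We assume $0\ne T\in\mathbb M_{\mathbf r}$ with $r_j\le n$, so the ranks may be overestimated. The projector onto the column space of $\mathcal M_j(T)$ is $P_j^*$, and $\lambda_j$ is the least nonzero singular value of $\mathcal M_j(T)$.
- *Relative error in mode $j$.* We set
$$\rho_j(X)=\|\mathcal M_j(X-T)\|_2/\lambda_j .$$
If $\|X-T\|\le\rho\lambda_{(s+1)}$, then $\rho_j(X)\le\rho$ in all but at most $s$ modes.

### 2.2. Related Algorithms

The sequentially truncated HOSVD (ST-HOSVD) [4] of $Z$ is $P_1\cdots P_dZ$, where $P_j$ projects onto $r_j$ leading left singular vectors of $\mathcal M_j(P_1\cdots P_{j-1}Z)$. SeMPIHT applies it after each gradient step. SM-QRGD first projects the gradient step onto a matrix tangent space for the first unfolding.

RGD uses the tangent space at $X$ to the manifold of tensors with the same multilinear rank as $X$. Let $P_j$ project onto the column space of $\mathcal M_j(X)$, and let $V_j$ be an orthonormal basis of its row space. The tangent projector is the orthogonal sum [15, 6]

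$$\mathcal P_X(Z)=P_1\cdots P_dZ+\sum_{j=1}^d\mathcal M_j^{-1}\big((I-P_j)\mathcal M_j(Z)V_jV_j^\top\big). \tag{2.1}$$

We call $X$ *critical* if $\mathcal P_X(\nabla f(X))=0$. Every local minimizer of (1.1) is critical.

## 3. Algorithm and Main Results

### 3.1. Guided Iterative Hard Thresholding Algorithm

A well-conditioned mode is useful because a rough approximation of $T$ already gives a rough approximation of its subspace.

**Definition 3.1 (Guide).** Let $0<\gamma\le1$. A projector $Q_j$ of rank at most $r_j$ is a *$\gamma$-guide* for mode $j$ if $\|Q_ju\|\ge\gamma\|u\|$ for all $u$ in the range of $P_j^*$.

**Lemma 3.2 (Guides from a warm start).** *Let $X\in\mathbb M_{\mathbf r}$, $\rho_j(X)\le\rho<1$ and $\gamma=\sqrt{1-\rho^2}$. The projector $Q_j$ onto the column space of $\mathcal M_j(X)$ is a $\gamma$-guide. The analogous inequality holds for the row spaces of $\mathcal M_j(X)$ and $\mathcal M_j(T)$.*

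*Proof.* A unit vector in the range of $P_j^*$ has the form $u=\mathcal M_j(T)z$ with $\|z\|\le1/\lambda_j$. Hence $\|(I-Q_j)u\|=\|(I-Q_j)\mathcal M_j(T-X)z\|\le\rho$. For row spaces, transpose. ∎

Suppose that guides are available in all but $s$ modes, where $1\le s\le d$. Relabel the modes so that the unguided ones come first.

> **Algorithm 1: Guided iterative hard thresholding**
>
> **Input:** $X^0\in\mathbb M_{\mathbf r}$ and projectors $Q_{s+1},\dots,Q_d$. Set $Q_j=I$ for $j\le s$.
>
> **For** $k=0,1,2,\dots$
> 1. Set $Z=X^k+\mathcal A^*(y-\mathcal A(X^k))$.
> 2. For $j=1,\dots,d$, set $\Pi_j=P_1\cdots P_{j-1}Q_{j+1}\cdots Q_d$, and let $P_j$ project onto $r_j$ leading left singular vectors of $\mathcal M_j(\Pi_jZ)$. Break ties arbitrarily.
> 3. Set $X^{k+1}=P_1\cdots P_dZ$.

Step 2 is one sweep of higher-order orthogonal iteration [5], started from the identity in the unguided modes. For $s=d$ it is ST-HOSVD. The guides are never updated. They serve only to select the $P_j$, so their inaccuracy causes no bias.

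Without a warm start, guides can be estimated one mode at a time. Here $\mathbf r=(r,\dots,r)$, and every run of Algorithm 1 makes $k_0$ iterations from $X^0=0$.

> **Algorithm 2: Recovery without a warm start**
>
> 1. Form $d$ disjoint blocks $(\mathcal A_t,y_t)$ of $m'=\lfloor m/d\rfloor$ measurements, each rescaled by $\sqrt{m/m'}$.
> 2. Run Algorithm 1 with $s=d$ on block 1. Call the result $\bar X$, and set $Z_t=\bar X+\mathcal A_t^*(y_t-\mathcal A_t(\bar X))$.
> 3. For every ordering of the modes:
>    - for $t=d,\dots,2$, let $Q_t$ project onto $r$ leading left singular vectors of $\mathcal M_t(Q_{t+1}\cdots Q_dZ_t)$;
>    - for $s=1,\dots,d$, run Algorithm 1 on all the data with $Q_{s+1},\dots,Q_d$.
> 4. Return the output of step 3 with the smallest value of $f$.

### 3.2. Complexity Analysis and Comparison

Apart from the gradient, one iteration of Algorithm 1 with $s<d$ costs

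$$3n^dr+O(n^{d-1}r^2+n^{s+1}r^{d-s})$$

multiply-adds (Section 6.1). For $s\le d-2$ and $r=o(n)$, the leading term equals that of SM-QRGD.

Table 1 compares guarantees from a given starting point. The entry for SM-QRGD refers to the local estimate in [1], with the best mode placed first.

| Algorithm | Radius | Gaussian measurements |
|---|---|---|
| RGD [7] | $c\lambda_{(1)}$ | $nr$ |
| SM-QRGD [1] | $c\lambda_{(d)}$ | $n^{d-1}r$ |
| Algorithm 1, $s=1$ | $\rho\lambda_{(2)}$ | $nr$ |
| Algorithm 1, $s=2$ | $\rho\lambda_{(3)}$ | $nr^{d/2}$ |
| Algorithm 1, $s=d-1$ | $\rho\lambda_{(d)}$ | $n^{(d-1)/2}r^{3/2}$ |

*Table 1. Local guarantees for $r^{d-1}\le n$ and any fixed $\rho<1$. Constant factors in the sample sizes are omitted.*

### 3.3. Convergence and Recovery Guarantee

**Definition 3.3 (Tensor restricted isometry property [2]).** $R_{\mathbf k}$ is the least constant such that $\big|\|\mathcal A(Z)\|^2-\|Z\|^2\big|\le R_{\mathbf k}\|Z\|^2$ for all $Z\in\mathbb M_{\mathbf k}$.

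Let $\mathbf r[s]=(r_1,n,\dots,n,r_{s+1},\dots,r_d)$, with $s-1$ entries equal to $n$. The first-mode isometry property of [1] concerns $\mathbf r[d]$. Each guide removes one unrestricted mode from this requirement.

**Theorem 3.4 (Recovery guarantee under restricted isometry).** *Let $Q_{s+1},\dots,Q_d$ be $\gamma$-guides and put $\Gamma=\gamma^{d-s}$. If $R_{3\mathbf r[s]}\le\Gamma/(6\sqrt d)$, then for every $X^0\in\mathbb M_{\mathbf r}$ the iterates of Algorithm 1 satisfy*

$$\|X^k-T\|\le2^{-k}\|X^0-T\|+6\sqrt d\,\Gamma^{-1}\|\mathcal A^*\xi\|_{\mathbf r[s]}.$$

The rank of one unfolding is at most the product of the other ranks. For $s\le2$, the hypothesis is therefore an ordinary isometry condition at ranks independent of $n$. For $s=d$, a result of this type is in [3].

Gaussian operators do better. In the *Gaussian model*, $\mathcal A$ has independent $N(0,1/m)$ entries, $\xi\sim N(0,\sigma^2I/m)$ is independent of $\mathcal A$, and $\mathbf r=(r,\dots,r)$ with $r^{d-1}\le n$. Define

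$$\ell_1=n,\qquad \ell_s=\sqrt{n^sr^{d-s}}\quad(2\le s\le d).$$

These numbers are nondecreasing in $s$, and $r\ell_1$ has the order of the dimension of $\mathbb M_{\mathbf r}$.

**Theorem 3.5 (Recovery guarantee with Gaussian measurements).** *In the Gaussian model, let $\Gamma=\gamma^{d-s}$ and $m\ge C\Gamma^{-2}r\ell_s$. With probability at least $1-Ce^{-nr}$, Algorithm 1 satisfies*

$$\|X^k-T\|\le2^{-k}\|X^0-T\|+C\Gamma^{-1}\sigma\sqrt{r\ell_s/m}$$

*simultaneously for all $k$, all $T,X^0\in\mathbb M_{\mathbf r}$, all orderings of the modes and all $\gamma$-guides $Q_{s+1},\dots,Q_d$.*

**Remark 3.6.** Suppose $\|X^0-T\|\le\rho\lambda_{(s+1)}$ with $\rho<1$. By Lemma 3.2, $X^0$ supplies guides in $d-s$ modes, which gives the radii in Table 1. These modes need not be known. One can try every choice and keep the smallest value of $f$ (Lemma 6.2).

**Theorem 3.7 (Recovery guarantee without a warm start).** *In the Gaussian model, let $\sigma>0$, $m\ge Crn^{d/2}$ and $k_0\ge\log_2(1+\sqrt m\|T\|/\sigma)$. Suppose that $s\in\{1,\dots,d\}$ satisfies*

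$$\lambda_{(t)}^2\ge C\sigma^2\ell_t/m\qquad\text{for all }t=s+1,\dots,d. \tag{3.1}$$

*Then, with probability at least $1-Ce^{-n}$, the output $X$ of Algorithm 2 satisfies*

$$\|X-T\|^2\le C\sigma^2r\ell_s/m .$$

The algorithm is not given $s$ or the $\lambda_j$. For $d=3$ and fixed $r$, it attains the rate $\sigma^2n/m$ as soon as the *largest* $\lambda_j^2$ exceeds $C\sigma^2n^{3/2}/m$.

The last result of this section concerns problem (1.1) itself.

**Theorem 3.8 (Local landscape).** *Let $\xi=0$, $0\le\rho<1$, $\gamma=\sqrt{1-\rho^2}$ and $R_{3\mathbf r}\le\gamma/4$. Let $X\in\mathbb M_{\mathbf r}$.*

*(a) If $X$ is critical and $\rho_j(X)\le\rho$ in every mode, then $X=T$.*

*(b) If $X$ is a local minimizer of (1.1) and $\rho_j(X)\le\rho$ in all but at most one mode, then $X=T$.*

*In particular, $T$ is the only critical point within distance $\rho\lambda_{(1)}$ and the only local minimizer within distance $\rho\lambda_{(2)}$.*

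## 4. Lower Bounds

Neither the number of modes nor the condition $\rho<1$ in Theorem 3.8 can be relaxed.

**Proposition 4.1 (Spurious points).** *Let $n\ge4$, $0<\varepsilon\le1/4$, $L\ge2$ and $s\in\{1,2\}$. Let $r_j=3$ for $j\le s$ and $r_j=2$ for $j>s$. There are $T,X\in\mathbb M_{\mathbf r}$ and an operator $\mathcal A$, with $R_{\mathbf k}\le3\varepsilon$ for every $\mathbf k$, such that*

$$\rho_j(X)=1\ \ (j\le s),\qquad\rho_j(X)=1/L\ \ (j>s),\qquad\|X-T\|=\sqrt{1+\varepsilon^2}\,\lambda_{(s)}.$$

*For $\xi=0$, the point $X$ is critical if $s=1$, and it is a strict local minimizer if $s=2$.*

For the computational bound, work in the Gaussian model with $r\ge3$ and $2\le s\le d$. Fix an integer $1\le q\le r/2$ and numbers $0<\mu\le L$, and put $p=r-q$. We regard $\mathbb R^p$ and $\mathbb R^r$ as coordinate subspaces of $\mathbb R^n$.

Since $p^2\ge r$, a generic $X^0\in(\mathbb R^p)^{\otimes s}\otimes(\mathbb R^r)^{\otimes(d-s)}$ has multilinear rank $(p,\dots,p,r,\dots,r)$. Fix one, scaled so that all nonzero singular values of its unfoldings are at least $L$. Let

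$$T=X^0+\mu\sum_{i=1}^qx_i,\qquad x_i=v_{1i}\otimes\cdots\otimes v_{si}\otimes w_i. \tag{4.1}$$

Here each $(v_{j1},\dots,v_{jq})$ is a uniformly random orthonormal frame in $(\mathbb R^p)^\perp$. Each $w_i$ is uniform on the unit sphere of $(\mathbb R^r)^{\otimes(d-s)}$, and is a random sign if $s=d$. The frames and the $w_i$ are independent of each other and of $(\mathcal A,\xi)$.

The two summands of $T$ have orthogonal row spaces in every unfolding, and orthogonal column spaces in the first $s$ unfoldings. Consequently:

- $T\in\mathbb M_{\mathbf r}$ and $\|T-X^0\|^2=q\mu^2$;
- for $j\le s$, we have $\lambda_j=\mu$ and $\rho_j(X^0)=1$;
- for $j>s$, we have $\lambda_j\ge L$, and $X^0$ reveals $P_j^*$ exactly.

**Theorem 4.2 (Low-degree lower bound).** *Let $K\ge1$ be an integer and $c_K=cK^{-(d+5)/2}$. Draw $T$ from (4.1), and suppose*

$$m\,\frac{\mu^2}{\mu^2+\sigma^2}\le c_K\ell_s .$$

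*Let the entries of $\widehat X$ be polynomials of degree at most $K$ in the entries of $(\mathcal A,y)$. Their coefficients may depend on $X^0$ and on all parameters. Then*

$$\mathbb E\|\widehat X-T\|^2\ge0.99\,q\mu^2 .$$

**Remark 4.3.** Two choices of parameters match Section 3.3.

1. Take $q=1$ and $\sigma=0$. If $m\le c_K\ell_s$, no degree-$K$ estimator improves appreciably on a warm start at distance exactly $\lambda_{(s)}$. Apply this with $s+1$ in place of $s$. For fixed $r\ge3$ and $n^{s/2}\ll m\le c_Kn^{(s+1)/2}$, the radius $\lambda_{(s+1)}$ in Remark 3.6 is then sharp, including its constant.
2. Take $q=\lfloor r/2\rfloor$ and $\mu^2=c_K\sigma^2\ell_s/m$. The mean squared error is at least $c_K\sigma^2r\ell_s/(4m)$, although the other $d-s$ modes are known and arbitrarily strong. Thus the error bounds in Theorems 3.5 and 3.7, and the thresholds in (3.1), are matched in both $n$ and $r$, up to a power of $K$.

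## 5. Conclusion

The sorted values $\lambda_{(1)},\dots,\lambda_{(d)}$ play different roles in tensor recovery. The first governs critical points, the second governs local minima, and the later ones govern efficient recovery at increasing sample sizes. At order three and fixed rank, the dependence on a single mode found in [1] is available locally with $O(n)$ measurements. At higher orders it costs $n^{(d-1)/2}$ measurements, and this cost is necessary for low-degree estimators. We have not treated tensor completion, or Gaussian measurements with $r^{d-1}>n$.

## 6. Appendix

### 6.1. Computational Complexity Analysis

Let $s<d$, and store every projector by an orthonormal basis. Three operations involve the full tensor, and each costs $n^dr$:

- compressing mode $d$ by its guide, which serves all steps $j<d$;
- compressing mode 1 by $P_1$, which serves step $j=d$ and the new core;
- expanding the core into $X^{k+1}$.

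All other mode products cost $O(n^{d-1}r^2)$. The largest SVD has size $n\times n^{s-1}r^{d-s}$ and costs $O(n^{s+1}r^{d-s})$.

### 6.2. Proofs of Main Results

#### 6.2.1. Useful Lemmas

Restricting $\mathcal A^*\mathcal A-I$ to a plane gives the standard bound

$$|\langle(\mathcal A^*\mathcal A-I)E,Y\rangle|\le R_{\mathbf k}\|E\|\|Y\|\quad\text{if }\operatorname{span}\{E,Y\}\subset\mathbb M_{\mathbf k}. \tag{6.1}$$

**Lemma 6.1.** *Apply steps 2 and 3 of Algorithm 1 to $Z=T+\Delta$ with $\gamma$-guides, and call the result $X^+$. Let $\bar P_j$ be a projector of rank $r_j$ whose range contains that of $P_j^*$. Put $b_j=\|P_j\Pi_j\Delta\|^2-\|\bar P_j\Pi_j\Delta\|^2$. Then*

$$\|X^+-T\|^2\le\|\Delta\|_{\mathbf r}^2+\Gamma^{-2}\sum_{j=1}^d\big(4\|\Delta\|_{\mathbf r}^2+2b_j\big).$$

*Proof.* Let $Y_j=P_1\cdots P_{j-1}(I-P_j)T$. The decomposition

$$X^+-T=P_1\cdots P_d\Delta-\sum_jY_j$$

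is orthogonal, and its first term has norm at most $\|\Delta\|_{\mathbf r}$.

For $l>j$, the mode-$l$ fibers of $Y_j$ lie in the range of $P_l^*$. Products in other modes preserve this property. Applying the guides one at a time gives

$$a_j:=\|(I-P_j)\Pi_jT\|=\|Q_{j+1}\cdots Q_dY_j\|\ge\Gamma\|Y_j\|.$$

By the optimality of $P_j$,

$$\|(I-P_j)\Pi_j(T+\Delta)\|^2\le\|(I-\bar P_j)\Pi_j(T+\Delta)\|^2=\|(I-\bar P_j)\Pi_j\Delta\|^2 .$$

Expand the left side and use $(I-P_j)\Pi_jT\in\mathbb M_{\mathbf r}$. This gives $a_j^2\le2a_j\|\Delta\|_{\mathbf r}+b_j$, and hence $a_j^2\le4\|\Delta\|_{\mathbf r}^2+2b_j$. ∎

**Lemma 6.2.** *If $R_{2\mathbf r}\le1/2$, $X,X'\in\mathbb M_{\mathbf r}$ and $f(X)\le f(X')$, then*

$$\|X-T\|\le2\|X'-T\|+4\|\mathcal A^*\xi\|_{2\mathbf r}.$$

*Proof.* Denote the three norms by $e,e',\eta$. Expanding $f(X)\le f(X')$ gives $e^2/2\le3e'^2/2+2\eta(e+e')$. Therefore $(e-2\eta)^2\le(2e'+2\eta)^2$. ∎

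The gain for Gaussian operators comes from cancellation in $b_j$. The Gram matrix of the perturbation is close to a multiple of the identity, and such a multiple does not affect singular subspaces. This principle is familiar from denoising [17, 10]. We need a version that is uniform over the iterates.

**Lemma 6.3.** *Let $B$ have $m$ rows and independent $N(0,1/m)$ entries. Put $D=B^\top B-I$ and*

$$F(x,x',M)=\Big\langle Dx',\frac{M+M^\top}2Dx\Big\rangle-\frac{\operatorname{tr}M}m\langle Bx',Bx\rangle .$$

*Fix $x,x',M$ with $\|x\|,\|x'\|,\|M\|_2\le1$, and let $1\le u\le m$. With probability at least $1-Ce^{-u}$,*

$$|\langle x',Dx\rangle|\le C\sqrt{u/m},\qquad|F(x,x',M)|\le C(\sqrt u\,\|M\|+u)/m .$$

*Proof.* By polarization and scaling, assume $x=x'$ is a unit vector. We may also assume $M$ is symmetric. Since $B(I-xx^\top)$ is independent of $Bx$, we can write

$$Dx=\theta x+\tau(I-xx^\top)g,\qquad\theta=\|Bx\|^2-1,\qquad\tau^2=\|Bx\|^2/m,$$

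where $g$ is standard Gaussian and independent of $Bx$. Then $\langle x,Dx\rangle=\theta$. With $\theta'=\theta-\tau\langle g,x\rangle$,

$$F(x,x,M)=\tau^2(g^\top Mg-\operatorname{tr}M)+2\tau\theta'x^\top Mg+\theta'^2x^\top Mx .$$

Gaussian tail bounds and the Hanson–Wright inequality [20] give, with the stated probability,

$$|\theta|\le C\sqrt{u/m},\qquad|\langle g,x\rangle|+|x^\top Mg|\le C\sqrt u,\qquad|g^\top Mg-\operatorname{tr}M|\le C(\sqrt u\|M\|+u).$$

In particular $\tau^2\le C/m$ and $|\theta'|\le C\sqrt{u/m}$. Substitution proves the claim. ∎

**Lemma 6.4.** *Let $\Phi$ be a random $h$-linear form on normed spaces of total dimension $N_0$. Suppose that $|\Phi|\le b$ with probability at least $1-\delta$ at each fixed tuple of points in the unit balls. Then $\sup|\Phi|\le2b$ over the unit balls, with probability at least $1-(1+4h)^{N_0}\delta$.*

*Proof.* Choose $1/(2h)$-nets of the unit balls whose product has at most $(1+4h)^{N_0}$ points, and take a union bound. Replacing the arguments by net points one at a time gives $\sup|\Phi|\le b+\frac12\sup|\Phi|$. ∎

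#### 6.2.2. Proof of Theorem 3.4

With $E=T-X^k$, the gradient step is

$$Z=T+\Delta,\qquad\Delta=(\mathcal A^*\mathcal A-I)E+\mathcal A^*\xi . \tag{6.2}$$

The range of $P_j\Pi_j$ lies in $\mathbb M_{\mathbf r[s]}$, so $b_j\le\|\Delta\|_{\mathbf r[s]}^2$. Lemma 6.1 and (6.1) give

$$\|X^{k+1}-T\|\le\frac{3\sqrt d}\Gamma\|\Delta\|_{\mathbf r[s]}\le\frac12\|E\|+\frac{3\sqrt d}\Gamma\|\mathcal A^*\xi\|_{\mathbf r[s]}.$$

Iterating this inequality proves the theorem. ∎

#### 6.2.3. Proof of Theorem 3.5

Write $\xi=\sigma\xi_0$ with $\xi_0\sim N(0,I/m)$. Let $B=[\mathcal A,\ \xi_0]$ and $x=(E,\sigma)$. The first $n^d$ coordinates of $Dx$ form the tensor $\Delta$ in (6.2). Tensors and operators on tensors are extended by zero in the last coordinate.

We use two multilinear parametrizations.

- Every $E\in\mathbb M_{2\mathbf r}$ is the product of a core of norm $\|E\|$ and $d$ matrices of size $n\times2r$ with spectral norm at most one.
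- Each of $P_j\Pi_j$ and $\bar P_j\Pi_j$ has the form $M=M_1\otimes\cdots\otimes M_d$. Here $M_l=I$ for $j<l\le s$. For the other $l$, we have $M_l=W_lW_l'^\top$, where $W_l,W_l'\in\mathbb R^{n\times r}$ have spectral norm at most one.

Every $M$ of this form satisfies $\|M\|_2\le1$ and $\|M\|^2\le n^{s-1}r^{d-s+1}$.

Split $x=(E,0)+\sigma(0,1)$, and treat the two vector arguments of $F$ as separate variables. Then $F(x,x,M)$ is a sum of four multilinear forms. Likewise $\langle Y,Dx\rangle$, for $Y\in\mathbb M_{2\mathbf r}$, is a sum of two. Each form has $O(d)$ arguments, of total dimension at most $C(nr+r^d)\le Cnr$.

Apply Lemmas 6.3 and 6.4 with $u=Cnr\le m$, and take a union bound over $j$ and the orderings. With probability at least $1-Ce^{-nr}$, for all such $E$ and $M$,

$$\|(\mathcal A^*\mathcal A-I)E\|_{2\mathbf r}\le C\sqrt{nr/m}\,\|E\|,\qquad\|\mathcal A^*\xi\|_{2\mathbf r}\le C\sigma\sqrt{nr/m}, \tag{6.3}$$

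and

$$|F(x,x,M)|\le C\,\frac{r\sqrt{n^sr^{d-s}}+nr}m\,\|x\|^2\le C\,\frac{r\ell_s}m\,(\|E\|^2+\sigma^2).$$

The projectors $P_j\Pi_j$ and $\bar P_j\Pi_j$ have the same trace, so

$$b_j=F(x,x,P_j\Pi_j)-F(x,x,\bar P_j\Pi_j).$$

Lemma 6.1 now yields

$$\|X^{k+1}-T\|\le C\Gamma^{-1}\sqrt{r\ell_s/m}\,\big(\|X^k-T\|+\sigma\big).$$

The factor on the right is at most $1/2$ by the assumption on $m$. Iterating proves the theorem. ∎

#### 6.2.4. Proof of Theorem 3.7

Theorem 3.5 with $s=d$, applied to block 1, gives $\|\bar X-T\|\le2\sigma$. Consider an ordering with $\lambda_1\le\dots\le\lambda_d$. We show by downward induction that $Q_t$ is a $\frac12$-guide for every $t>s$.

Condition on blocks $1,t+1,\dots,d$. Then $\Pi=Q_{t+1}\cdots Q_d$ and $x=(T-\bar X,\sigma)$ are fixed, and $\|x\|^2\le5\sigma^2$. Put

$$S=\mathcal M_t(\Pi T),\qquad N=\mathcal M_t(\Pi(Z_t-T)),$$

and let $V$ be an orthonormal basis of the row space of $S$. It has at most $r$ columns.

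Define $B$ and $F$ from block $t$ as in Section 6.2.3. For $v,v'$ in the unit ball, let $M$ be the product of $\Pi$ and the matrix $vv'^\top$ acting in mode $t$. Then $\|M\|^2\le n^{t-1}r^{d-t}$ and

$$F(x,x,M)=v^\top(NN^\top-\alpha I)v',\qquad\alpha=n^{t-1}r^{d-t}\|Bx\|^2/m'.$$

Apply Lemmas 6.3 and 6.4, with $u=Cn$, to this bilinear form and to $(v,w)\mapsto v^\top NVw$. With probability at least $1-Ce^{-n}$,

$$\|NN^\top-\alpha I\|_2\le\eta^2,\qquad\|NV\|_2\le\eta,\qquad\text{where }\eta^2=C\sigma^2\ell_t/m .$$

Let $v$ be a unit vector with $Q_tv=0$, and put $a=\|v^\top S\|$. Since $\operatorname{rank}S\le r$, we have $\|v^\top(S+N)\|\le\sigma_{r+1}(S+N)\le\|N\|_2$. Squaring gives

$$a^2-2a\eta+\alpha-\eta^2\le\alpha+\eta^2,$$

so $a\le3\eta$. The induction hypothesis gives

$$a\ge2^{-(d-t)}\|v^\top\mathcal M_t(T)\|\ge2^{-d}\lambda_t\|P_t^*v\|.$$

By (3.1), $\|P_t^*(I-Q_t)\|_2\le3\cdot2^d\eta/\lambda_t\le1/2$. Thus $Q_t$ is a $\frac12$-guide.

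Theorem 3.5 is uniform over the guides, so it applies even though they depend on the data. One candidate in step 3 therefore has error at most $C\sigma\sqrt{r\ell_s/m}$. By (6.3) and Lemma 6.2, the returned candidate satisfies the same bound with a larger constant. ∎

#### 6.2.5. Proof of Theorem 3.8

Put $E=T-X$ and $R=R_{3\mathbf r}$, and let $P_j,V_j$ be as in (2.1). In both parts $X$ is critical, so $\langle\mathcal A^*\mathcal AE,\mathcal P_XE\rangle=0$.

In mode $j$, each of $E$ and $\mathcal P_XE$ adds at most $r_j$ dimensions to the column space of $\mathcal M_j(X)$. Their span therefore lies in $\mathbb M_{3\mathbf r}$, and (6.1) gives $\|\mathcal P_XE\|\le R\|E\|$. By (2.1),

$$\|P_1\cdots P_dE\|^2+\sum_j\|(I-P_j)\mathcal M_j(T)V_j\|^2\le R^2\|E\|^2. \tag{6.4}$$

If $\rho_j(X)\le\rho$, the row-space part of Lemma 3.2 gives

$$\|(I-P_j)\mathcal M_j(T)V_j\|\ge\gamma\|(I-P_j)T\|=\gamma\|(I-P_j)E\|. \tag{6.5}$$

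**(a)** By (6.4) and (6.5),

$$\|E\|^2\le\|P_1\cdots P_dE\|^2+\sum_j\|(I-P_j)E\|^2\le(R/\gamma)^2\|E\|^2 .$$

Hence $E=0$.

**(b)** Let mode 1 be the exceptional mode, and put $\Pi=P_2\cdots P_d$. By (6.4) and (6.5),

$$\|(I-\Pi)E\|^2\le\sum_{j\ge2}\|(I-P_j)E\|^2\le\|E\|^2/16. \tag{6.6}$$

Identify the range of $\Pi$ with a space of matrices through the first unfolding. Its elements of rank at most $r_1$ lie in $\mathbb M_{\mathbf r}$, so $X$ is a local minimizer among them. The negative gradient in this space is $G=\Pi\mathcal A^*\mathcal AE$.

Following the matrix argument of Ha, Liu and Barber [16], we show that $X$ is a best rank-$r_1$ approximation of $X+G/(1+R)$. This is clear if $G=0$, which holds whenever $\operatorname{rank}X<r_1$. Otherwise $X$ has rank $r_1$, and first-order optimality makes the column and row spaces of $G$ orthogonal to those of $X$.

Let $(\tau,u,v)$ be the least nonzero singular triple of $X$, and let $(u',v')$ be a leading singular pair of $G$. Along the feasible curve $X(t)=X+\tau[(u+tu')(v+tv')^\top-uv^\top]$,

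$$f(X(t))-f(X)\le t^2\big((1+R)\tau^2-\tau\|G\|_2\big)+O(|t|^3).$$

Thus $\|G\|_2\le(1+R)\tau$, which proves the claim.

Comparing $X$ with the competitor $\Pi T=X+\Pi E$ gives

$$\langle G,\Pi E\rangle\le\tfrac{1+R}2\|\Pi E\|^2 .$$

The span of $E$ and $\Pi E$ lies in $\mathbb M_{2\mathbf r}$, so (6.1) gives

$$\langle G,\Pi E\rangle\ge\|\Pi E\|^2-R\|E\|\|\Pi E\|.$$

Therefore $\|\Pi E\|\le\frac{2R}{1-R}\|E\|\le\frac23\|E\|$. With (6.6), we obtain $\|E\|^2\le(\frac49+\frac1{16})\|E\|^2$, so $E=0$. ∎

#### 6.2.6. Proof of Proposition 4.1

Choose

$$\begin{aligned}
s=1:&\quad H=e_3\otimes e_1\otimes e_2^{\otimes(d-2)},&H'&=e_4\otimes e_2\otimes e_1^{\otimes(d-2)},\\
s=2:&\quad H=e_3\otimes e_3\otimes e_1^{\otimes(d-2)},&H'&=e_4\otimes e_4\otimes e_2^{\otimes(d-2)}.
\end{aligned}$$

With $T_0=L(e_1^{\otimes d}+e_2^{\otimes d})$, set

$$T=T_0+H,\qquad X=T_0+\varepsilon H',\qquad\mathcal A(Z)=Z+\varepsilon\langle Z,H\rangle H'.$$

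Then $\|\mathcal A-I\|_2=\varepsilon$, so every isometry constant is at most $3\varepsilon$. Both $T$ and $X$ have multilinear rank $\mathbf r$. Moreover $\lambda_j=1$ for $j\le s$, $\lambda_j=L$ for $j>s$, and $\|\mathcal M_j(X-T)\|_2=1$ for all $j$. This gives the stated distances.

Since $\mathcal A(T)=X+H$ and $\mathcal A(X)=X$,

$$f(X+h)-f(X)=\tfrac12\|\mathcal A(h)\|^2-\langle h,H\rangle. \tag{6.7}$$

Let $X+h\in\mathbb M_{\mathbf r}$ with $h$ small. Up to permutations, $\mathcal M_j(X)$ for $j\le s$ consists of the block $\Lambda=\operatorname{diag}(L,L,\varepsilon)$ and zeros. The Schur complement of this block in $\mathcal M_j(X+h)$ vanishes. An entry of $h$ outside the rows and columns of the block therefore equals

$$a^\top\Lambda^{-1}b+O(\|h\|^3), \tag{6.8}$$

where $a$ lists the entries of its row in the block's columns, and $b$ lists the entries of its column in the block's rows.

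For $s=1$, (6.8) gives $\langle h,H\rangle=O(\|h\|^2)$. By (6.7), $X$ is critical.

For $s=2$, write $h_{abc}$ for the entry with index $(a,b,c,\dots,c)$. In mode 1, (6.8) reads

$$\langle h,H\rangle=h_{331}=\frac{h_{311}h_{131}+h_{322}h_{231}}L+\frac{h_{342}h_{431}}\varepsilon+O(\|h\|^3).$$

In mode 2, it gives $h_{431}=O(\|h\|^2)$. Hence

$$f(X+h)-f(X)\ge\tfrac12\big((1-\varepsilon)^2-1/L\big)\|h\|^2-O(\|h\|^3).$$

The right side is positive for small $h\ne0$. ∎

#### 6.2.7. Proof of Theorem 4.2

We start from a Hermite expansion of the kind used for detection in [19, 7], and pass to estimation by hypercontractivity. The latter states that a polynomial $g$ of degree at most $k$ in standard Gaussians satisfies $\|g\|_{L^b}\le(b-1)^{k/2}\|g\|_{L^2}$ for $b\ge2$ [21].

**Reduction to one component.** Put $\varphi=(\widehat X-X^0)/\mu$. Fix $i$, and condition on the vectors defining $x_{i'}$ for all $i'\ne i$. Then $x=x_i$ is a tensor product of independent uniform unit vectors. Of these, $s$ lie in known spaces of dimension $n-r+1\ge n/2$, and one lies in a space of dimension $r^{d-s}$.

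Let $a_1,\dots,a_m$ be the rows of $\sqrt m\mathcal A$. Subtracting the known part of $T$ from the measurements and rescaling gives

$$\zeta_l=\beta\langle a_l,x\rangle+\sqrt{1-\beta^2}\,\epsilon_l,\qquad\beta^2=\frac{\mu^2}{\mu^2+\sigma^2},$$

with independent standard Gaussians $\epsilon_l$. This change of variables is linear, so $\varphi$ has degree at most $K$ in $(a,\zeta)$. Until the last step, $\mathbb E$ denotes the conditional expectation. Let $\mathbb E_0$ refer to the law under which all entries of $(a,\zeta)$ are independent standard Gaussians. All $L^b$ norms refer to this law.

**Hermite expansion.** Let $h_k$ be the orthonormal Hermite polynomials, and define

$$\mathcal L_{x,k}=\beta^k\sum_{\alpha\in\mathbb N_0^m,\ |\alpha|=k}\ \prod_{l=1}^mh_{\alpha_l}(\zeta_l)\,h_{\alpha_l}(\langle a_l,x\rangle).$$

Standard Gaussians $g,g'$ with correlation $t$ satisfy $\mathbb E[h_k(g)h_{k'}(g')]=t^k\delta_{kk'}$. It follows that

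$$\mathbb E[\psi\mid x]=\sum_{k=0}^K\mathbb E_0[\mathcal L_{x,k}\psi]\qquad\text{for every polynomial $\psi$ of degree at most }2K. \tag{6.9}$$

Indeed, it suffices to check (6.9) on the Hermite basis in coordinates having $x$ as a basis vector. This argument also covers $\beta=1$. The same identity gives

$$\mathbb E_0[\mathcal L_{x,k}\mathcal L_{x',k'}]=\delta_{kk'}\binom{m+k-1}k\beta^{2k}\langle x,x'\rangle^k. \tag{6.10}$$

The binomial coefficient is at most $m^k$.

Let $x'$ be an independent copy of $x$. The inner product of independent uniform unit vectors in $\mathbb R^N$ has zero odd moments, and its even moments are at most $(k/N)^{k/2}$. Hence

$$0\le\mathbb E\langle x,x'\rangle^k\le\big((2k)^{(s+1)/2}/\ell_s\big)^k.$$

Put $\omega=(16K)^{(s+1)/2}/\ell_s$ and $\nu=m\beta^2\omega$. For $1\le k\le K$ we have $(2k+2)^{k+1}\le(16K)^k$, and so

$$\mathbb E\langle x,x'\rangle^k\le\omega^k,\qquad\mathbb E\langle x,x'\rangle^{k+1}\le\omega^k/\ell_s. \tag{6.11}$$

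For $c$ small, the hypothesis gives $K\sqrt\nu\le1/20$.

**Comparison of norms.** The polynomial $\bar{\mathcal L}_k=\mathbb E_x\mathcal L_{x,k}$ has degree at most $2k$. By (6.10) and (6.11), $\|\bar{\mathcal L}_k\|_{L^2}\le\nu^{k/2}$. For a scalar polynomial $g$ of degree at most $K$, (6.9), Hölder's inequality and hypercontractivity give

$$|\mathbb Eg^2-\mathbb E_0g^2|\le\sum_{k=1}^K\|\bar{\mathcal L}_k\|_{L^{K+1}}\|g\|_{L^{2+2/K}}^2\le e^2\sum_{k\ge1}(K\sqrt\nu)^k\,\mathbb E_0g^2\le\tfrac12\mathbb E_0g^2 .$$

Summing over the entries of $\varphi$ yields $\mathbb E_0\|\varphi\|^2\le2\,\mathbb E\|\varphi\|^2$.

**Correlation with one component.** By (6.9), $\mathbb E\langle\varphi,x\rangle=\mathbb E_0\langle\varphi,\Psi\rangle$, where $\Psi=\sum_{k=0}^K\mathbb E_x[x\mathcal L_{x,k}]$. The term $k=0$ vanishes because $\mathbb Ex=0$. By (6.10) and (6.11),

$$\mathbb E_0\|\Psi\|^2\le\sum_{k=1}^K(m\beta^2)^k\,\mathbb E\langle x,x'\rangle^{k+1}\le2\nu/\ell_s .$$

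The Cauchy–Schwarz inequality now gives

$$\mathbb E\langle\varphi,x_i\rangle\le\big(4\nu\,\mathbb E\|\varphi\|^2/\ell_s\big)^{1/2}.$$

**Summation.** By Jensen's inequality, the last bound also holds without the conditioning. Put $J=\mathbb E\|\varphi\|^2$. The $x_i$ are orthonormal, so

$$\mathbb E\Big\|\varphi-\sum_{i=1}^qx_i\Big\|^2\ge J-2q\sqrt{4\nu J/\ell_s}+q\ge q-\frac{4\nu q^2}{\ell_s}\ge0.99\,q .$$

The last step uses $q\le\ell_s$ and $\nu\le1/400$. Multiplying by $\mu^2$ proves the theorem. ∎
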